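\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{How Many States Does a Markov Chain Asset Need\\
to Beat Its Brownian Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stock whose return rate is an observable finite Markov chain can
approximate a geometric Brownian motion (GBM) and still be worth more to a
seller. We find the critical exponent for the number of states that this
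takes. Suppose that the stationary model is asymptotically Brownian, in law
and in second moments, on all time scales $\e\ll t\leq1$, and that discounted
prices obey a uniform moment bound. If the chain has at most $\e^{-\gamma}$
states with $\gamma<1/2$, or is reversible, the selling value converges to
the GBM value. Any number of states of larger order than $\e^{-1/2}$ allows
every limit between the GBM value and the value under perfect foresight.
The main tool is a sharp inequality: asymptotically, the $R^2$ of a return
forecast is at most the total mass of the states with stationary probability
below $\e^{\gamma}$, for any $\gamma<1/2$. For $m\geq2$ stocks with
independent Brownian limits, the largest total $R^2$ is $0$, $1$ or $m$,
according as the exponent of the number of states is below $1/2$, strictly
between $1/2$ and $1$, or above $1$.
\end{abstract}

\section{Introduction}

Finite Markov chains offer an alternative to Brownian motion as the source
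of randomness in a market model; see Norberg \cite{Norberg} and van der Hoek
and Elliott \cite{HoekE}. In the model of Zhang \cite{Zhang}, the
instantaneous return of a stock is a function of a two-state chain. Two
features of that model matter here. The state can be read off the slope of
the price, so the seller observes it. Also, when the mean time $\e$ between
jumps tends to zero, the suitably scaled price converges weakly to a
geometric Brownian motion (GBM). These features pull in opposite directions,
because a GBM cannot be forecast and an observed state may carry a forecast.

For two states there is no conflict. Zhang solves the selling problem and
shows in \cite[Example 1]{Zhang} that the selling threshold tends to the
classical GBM threshold \cite[Example 10.2.2]{Oksendal}. In general,
however, optimal stopping values are not continuous under weak convergence.
Aldous \cite{Aldous}, Lamberton and Pag\`es \cite{LambertonP}, Coquet and
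Toldo \cite{CoquetT}, and Bartl et al.\ \cite{BBPSZ} obtain continuity from
hypotheses on the flow of information, such as convergence in the adapted
weak topology. These results do not say how large a time-homogeneous chain
must be before such hypotheses can fail. In a related direction, Riechers
and Crutchfield \cite{RiechersC} show that a flat power spectrum can conceal
a complicated hidden chain.

The closest results that we know of on the number of states concern learning
with finite memory. Hellman and Cover \cite{HellmanC} proved that a
time-invariant machine needs order $1/\Delta$ states to distinguish two
nearly fair coins whose biases differ by $\Delta$. With $\Delta=\sqrt\e$,
this is the square root found below. Leighton and Rivest \cite{LeightonR} and
Berg et al.\ \cite{BergOS} treat estimation of the bias. Braverman, Garg and
Woodruff \cite{BravermanGW} bound the memory needed to compute a majority.
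In all these works the input is exactly i.i.d., and each new input is
independent of the state of the machine. Run backwards, such a machine is a
chain whose state is independent of all past returns. A general Markov chain
asset has neither property.

This paper asks how many states are needed for an asset to look like a GBM
down to the time scale $\e$ and yet be worth more. Under assumptions (A1)
and (A2) below, the critical exponent is $1/2$. With at most $\e^{-\gamma}$
states, $\gamma<1/2$, the value converges to the GBM value, whatever the
generator (Theorem~\ref{stable}). With slightly more than $\e^{-1/2}$ states
it can converge to the value for a prophet who knows the whole path, even
when the price has exactly the law of Zhang's two-state example
(Theorem~\ref{prophet}). The first result rests on a sharp inequality
between forecasting power and the mass of rare states
(Theorem~\ref{main}). That inequality also reveals a second critical
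exponent, equal to $1$, when one chain drives several stocks. Below it the
chain can forecast at most one stock's worth of variance. Above it the chain
can forecast any fixed number of stocks (Corollary~\ref{stairs}).

The proof of the inequality follows the part of the return that is
determined by the states at the two ends of a time interval. On most scales
this part is conditionally Gaussian. Unless it is degenerate, each such scale
costs the chain a definite amount of information. The idea of adding up
information over scales, after discarding a few irregular ones, is borrowed
from fractal geometry; see Hochman and Shmerkin \cite{HochmanS}.

The model and the assumptions are set out in \S2, and the forecast
inequalities are proved in \S3. The limit theorems for the selling value,
the constructions and two examples are in \S4. We close with open questions
in \S5 and four technical lemmas in an appendix.

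\section{Problem Formulation}

For each $\e\in(0,1)$, let $\al_t$ be an irreducible continuous-time Markov
chain with $n=n_\e<\infty$ states, generator $Q=(Q_{ij})$, and stationary
distribution $\nu$. The dependence on $\e$ is usually suppressed, and limits
are taken as $\e\to0$, possibly along a sequence. We write $P_i,E_i$ for the
chain started at $i$, and $P,E$ for the stationary chain. The price satisfies
\[
\frac{dS_t}{S_t}=f(\al_t)\,dt,\qquad S_0=x>0 .
\]
Given a transaction cost $K>0$ and a discount rate $\rho>0$, the value
function is
\[
V^\e(x,i)=\sup_\tau E_i\big[e^{-\rho\tau}(S_\tau-K)I_{\{\tau<\infty\}}\big],
\]
where $\tau$ ranges over the stopping times of $\al$. Replacing $S_\tau-K$
by its positive part does not change the value. If $f$ is one-to-one, then
$\al$ and $S$ generate the same right-continuous filtration.

Fix $\mu\in\bR$ and $\sigma>0$ with $\rho>\mu+\sigma^2/2$. Put
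$g=(f-\mu)/\sigma$ and
\[
X_t=\int_0^t g(\al_s)\,ds,\qquad\mbox{so that}\qquad
S_t=xe^{\mu t+\sigma X_t}.
\]
To cover $m$ stocks driven by one chain, we let $g$ take values in $\bR^m$.
Statements about selling always refer to $m=1$. Let $W$ be a standard
Brownian motion in $\bR^m$. We use the following conditions.

\begin{itemize}
\item[{\bf (A1)}] Along every sequence of pairs $(\e,q)$ with $q\geq1$ and
$\e q\to0$, the process $\sqrt q\,X_{\cdot/q}$ converges weakly to $W$ in
$C([0,\infty),\bR^m)$, and $qE|X_{t/q}|^2\to mt$ for each $t$.
\item[{\bf (A2)}] For some $p>1$ and $\rho'<\rho$,
$\ \limsup_{\e\to0}E\sup_{t\geq0}(e^{-\rho't}S_t)^p<\infty$.
\end{itemize}

Condition (A1) gives $\e$ its meaning: returns look Brownian over all
horizons much longer than $\e$. It places no bound on jump rates or mixing
times. Condition (A2) keeps events of vanishing probability from
contributing to the value.

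The {\it two-state model} of \cite[Example 1]{Zhang} is
\begin{equation}\label{two}
X_t=\e^{-1/2}\int_0^t\kappa_s\,ds,
\end{equation}
where $\kappa_t\in\{-1,1\}$ changes sign at rate $1/\e$. It satisfies both
conditions (Lemma~\ref{twostate} in the Appendix).

Let $S^0_t=xe^{\mu t+\sigma W_t}$, and set
\[
\beta_0=\frac{-\mu+\sqrt{\mu^2+2\rho\sigma^2}}{\sigma^2}>1,\qquad
x^0=\frac{K\beta_0}{\beta_0-1}.
\]
It is classical \cite{Oksendal} that $S^0$ should be sold on first entering
$[x^0,\infty)$. The value is $V^0(x)=(x^0-K)(x/x^0)^{\beta_0}$ for
$x\leq x^0$, and $V^0(x)=x-K$ otherwise. Moreover, $e^{-\rho t}V^0(S^0_t)$ is
a supermartingale in every filtration in which $W$ is a Brownian motion. The
prophet's value is
\[
V^*(x)=E\sup_{t\geq0}e^{-\rho t}(S^0_t-K)^+ .
\]
It is finite. It is strictly larger than $V^0(x)$, because the discounted
reward almost surely exceeds its value at the optimal time immediately
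afterwards.

Finally, define
\[
R_\e(t)=\frac1t\,E\big|E[X_t\mid\al_0]\big|^2,\qquad
\pi_\e(\gamma)=\sum_{i:\ \nu_i\leq\e^\gamma}\nu_i .
\]
Under (A1), $R_\e(t)$ is, up to $o(1)$, the sum over the $m$ stocks of the
$R^2$ of the best forecast of the return over $[0,t]$. We call
$\pi_\e(\gamma)$ the mass of rare states.

\section{Forecast Inequalities}

All auxiliary random times below are independent of the chain, and $\eta_q$
is exponential with rate $q$. Define
\[
\begin{array}{l}
U_q(i,j)=P_i(\al_{\eta_q}=j)>0,\qquad
G_q(i,j)=E_i[X_{\eta_q}\mid\al_{\eta_q}=j],\\[0.08in]
w_q(i)=q\,E_i\big[(X_{\eta_q}-G_q(i,\al_{\eta_q}))
(X_{\eta_q}-G_q(i,\al_{\eta_q}))^\top\big],\qquad
\bar w_q=Ew_q(\al_0).
\end{array}
\]
Thus $w_q$ is the covariance per unit time left unexplained by the two end
states. Symmetric matrices are compared as quadratic forms.

\subsection*{The unexplained variance}

For $q<q'$, let $\Lambda(q,q')$ be the law of a time that equals $0$ with
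probability $q/q'$ and is otherwise exponential with rate $q$. Its Laplace
transform is that of $\eta_q$ divided by that of $\eta_{q'}$. Hence
$\Lambda(q,q')*\Lambda(q',q'')=\Lambda(q,q'')$. Also, if
$s\sim\Lambda(q,q')$ is independent of $\eta_{q'}$, then $s+\eta_{q'}$ has
the law of $\eta_q$.

Let $T_0=0$ and let $T_1<T_2<\cdots$ be a Poisson process of rate $q'$. Let
$\cN$ be an independent geometric variable on $\{1,2,\ldots\}$ with mean
$q'/q$. Then $T_\cN$ has the law of $\eta_q$, and
$T_{\cN-1}\sim\Lambda(q,q')$. Put
$\cG=\sigma(\cN,\al_{T_0},\al_{T_1},\ldots)$ and
\begin{equation}\label{D}
D=G_q(\al_0,\al_{T_\cN})-\sum_{j=1}^{\cN}G_{q'}(\al_{T_{j-1}},\al_{T_j}).
\end{equation}

\begin{lem}\label{mono}
If $s\sim\Lambda(q,q')$, then $w_q(i)=E_iw_{q'}(\al_s)+qE_iDD^\top$.
\end{lem}

\pf Given $\cG$, the increments $X_{T_j}-X_{T_{j-1}}$ are independent, and the
$j$th has mean $G_{q'}(\al_{T_{j-1}},\al_{T_j})$. Therefore
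$X_{T_\cN}-G_q(\al_0,\al_{T_\cN})$ is the sum of $\cN$ conditionally
independent centered terms and the $\cG$-measurable term $-D$. It follows that
\[
\frac{w_q(i)}q=\sum_{j\geq1}P(\cN\geq j)\,
\frac{E_iw_{q'}(\al_{T_{j-1}})}{q'}+E_iDD^\top .
\]
Now use $(q/q')P(\cN\geq j)=P(\cN=j)$. \epf

A forecast over a fixed horizon reduces the unexplained variance on all
short scales.

\begin{lem}\label{top}
For all $q,t>0$,
\[
(\tr\bar w_q)^{1/2}\leq
\Big(\frac{E|X_t|^2}t-R_\e(t)\Big)^{1/2}+\Big(\frac{2R_\e(t)}{qt}\Big)^{1/2}.
\]
\end{lem}

\pf Let $u_s(i)=E_iX_s$ and $u=t^{-1}\int_0^tu_s\,ds$. Write
$\cD(h)=\sum_{i\neq j}\nu_iQ_{ij}|h(j)-h(i)|^2$. The martingale
$X_s+u_{t-s}(\al_s)$, $0\leq s\leq t$, has finite variation and runs from
$u_t(\al_0)$ to $X_t$. Adding up its squared jumps and using the convexity of
$\cD$, we obtain
\[
E|X_t|^2-tR_\e(t)=\int_0^t\cD(u_s)\,ds\geq t\,\cD(u).
\]
Since $Qu=u_t/t-g$, Dynkin's formula gives
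\[
X_s-\big(u(\al_0)-u(\al_s)\big)=M_s+\frac1t\int_0^su_t(\al_y)\,dy,
\]
where $M$ is a martingale with $E|M_s|^2=s\cD(u)$. At $s=\eta_q$, the right
side has $L^2$ norm at most $(\cD(u)/q)^{1/2}+(2R_\e(t)/t)^{1/2}/q$. The
left side has norm at least $(\tr\bar w_q/q)^{1/2}$, because $G_q$ is the
best approximation of $X_{\eta_q}$ by a function of the end states. \epf

\subsection*{A single scale}

Fix an integer $b\geq2$. Call a sequence of stationary chains, each with its
functional $X$, {\it flat} if the following two conditions hold.

\begin{itemize}
\item[(F1)] $X\Rightarrow W$, $E|X_t|^2\to mt$ for each $t$, and
$E|X_t|^2\leq C(1+t)^2$ with one constant $C$.
\item[(F2)] For each $q\in\{b,b^2,\ldots\}$ and $s\sim\Lambda(1,q)$, we have
$\tr(\bar w_1-\bar w_q)\to0$, and $w_q(\al_s)-w_1(\al_0)\to0$ in probability.
\end{itemize}

For a flat sequence write $v=w_1(\al_0)$, $G=G_1$ and $\eta=\eta_1$. The
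matrices $v$ are tight, because $\tr\bar w_1\leq E|X_\eta|^2$.

We record two consequences of (F2). Both use the following observation. If a
function of the chain and of some independent exponential times tends to
zero in probability, then it still does so when the times are given any other
fixed joint density.

First, consider the events $\{s=0\}$ and $\{s>0\}$ in (F2) separately. This
gives, in probability,
\begin{equation}\label{const}
w_q(\al_T)-v\to0,\qquad q\in\{1,b,b^2,\ldots\},
\end{equation}
whenever $T=0$ or $T$ has a fixed density. The case $q=1$ follows from the
case $q=b$, since $(w_b-w_1)(\al_T)$ has the same law as $(w_b-w_1)(\al_0)$.

Second, Lemma~\ref{mono} and (F2) show that $E|D|^2\to0$ in (\ref{D}) for
each pair of rates $(1,b^k)$. Take the pair $(1,b)$. The event $\{\cN=1\}$
gives $(G-G_b)(\al_0,\al_{\eta_b})\to0$. The event $\{\cN=2\}$ then gives, in
probability,
\begin{equation}\label{cocycle}
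G(\al_0,\al_{T+T'})-G(\al_0,\al_T)-G_q(\al_T,\al_{T+T'})\to0,\qquad
q\in\{1,b\},
\end{equation}
whenever $(T,T')$ has a fixed density.

\begin{lem}\label{gauss}
Suppose that $v\Rightarrow\bar v$ along a flat sequence. Then $\bar v\leq I$
almost surely. Moreover, for $\xi\in\bR^m$ and bounded continuous $\phi$,
\[
E\big[\phi(v)e^{\ii\xi\cdot G(\al_0,\al_\eta)}\big]\to
E\Big[\frac{\phi(\bar v)}{1+\xi^\top(I-\bar v)\xi/2}\Big].
\]
\end{lem}

\pf Let $(\bar v,\eta,\bar G,\bar X)$ be any subsequential limit in law of
$(v,\eta,G(\al_0,\al_\eta),X_\eta)$. Fix $t$ and $\xi$, and put
$Y_s=e^{\ii\xi\cdot(X_{s+t}-X_s)}-e^{-|\xi|^2t/2}$. For bounded Lipschitz
$\phi$ and $L>0$, stationarity and (\ref{const}) give
\[
E[\phi(v)Y_0]=\frac1L\int_0^LE[\phi(w_1(\al_s))Y_s]\,ds
=E\Big[\phi(v)\,\frac1L\int_0^LY_s\,ds\Big]+o(1).
\]
By (F1) and the independence of Brownian increments, the second moment of the
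last average has a limit that is at most $8t/L$. As $L$ is arbitrary,
$E[\phi(v)Y_0]\to0$. Integrating in $t$, we find
\[
E[e^{\ii\xi\cdot\bar X}\mid\bar v,\eta]=e^{-\eta|\xi|^2/2}.
\]
On the other hand, a conditional central limit theorem (Lemma~\ref{clt} in
the Appendix) gives
\[
E[e^{\ii\xi\cdot(\bar X-\bar G)}\mid\bar v,\eta,\bar G]
=e^{-\eta\,\xi^\top\bar v\xi/2}.
\]
Together these imply
$E[e^{\ii\xi\cdot\bar G}\mid\bar v,\eta]=e^{-\eta\,\xi^\top(I-\bar v)\xi/2}$.
The left side has modulus at most one, so $\bar v\leq I$. It remains to
integrate out $\eta$, which is independent of $\bar v$. \epf

Let $\lambda_r(v)$ be the $r$th smallest eigenvalue of $v$. The next lemma
says that if $\lambda_r(v)$ stays below one, then a state observed $b$ times
closer to the end of an interval raises the probability of the actual end
state by a factor of nearly $b^{r/2}$.

\begin{lem}\label{one}
Let $r\in\{1,2\}$, $r\leq m$, $0<\theta<r/2$ and $0<\delta<1$. There are
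numbers $c(b)$, depending only on $b,m,r,\theta,\delta$ and tending to $0$ as
$b\to\infty$, such that along every flat sequence
\[
\limsup P\Big(\lambda_r(v)\leq1-\delta,\ \
U_b(\al_s,\al_{s+\eta_b})\leq b^\theta\,U_1(\al_0,\al_{s+\eta_b})\Big)\leq c(b).
\]
Here $s\sim\Lambda(1,b)$ is independent of $\eta_b$.
\end{lem}

\pf We may assume that $v\Rightarrow\bar v$. For $0<h\leq1$, let ${\cal B}$ be
the set of triples $(i,j,l)$ with $\lambda_r(w_1(i))\leq1-\delta$ and
$|G(i,l)-G(i,j)|\leq h$. We first show that
\begin{equation}\label{ball}
\limsup\sum_{(i,j,l)\in{\cal B}}\nu_iU_1(i,j)U_1(i,l)\leq C_0h^r\log(2/h),
\end{equation}
where $C_0$ depends only on $m$ and $\delta$.

Choose a Lipschitz function $\phi$ with
$I_{\{\lambda_r\leq1-\delta\}}\leq\phi\leq I_{\{\lambda_r\leq1-\delta/2\}}$.
Let
\[
\chi_i(\xi)=\sum_jU_1(i,j)e^{\ii\xi\cdot G(i,j)}
=E_i\int_0^\infty e^{-t}e^{\ii\xi\cdot G(i,\al_t)}\,dt .
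\]
Jensen's inequality, applied to $E_i$, gives
\[
|\chi_i(\xi)|^2\leq E_i\cos\big(\xi\cdot(G(i,\al_{T+T'})-G(i,\al_T))\big),
\]
where $T$ and $T'$ are independent and exponential with rates $2$ and $1$.
By (\ref{const}), (\ref{cocycle}), stationarity and Lemma~\ref{gauss},
\begin{align*}
\limsup E\big[\phi(v)|\chi_{\al_0}(\xi)|^2\big]
&\leq\lim E\big[\phi(w_1(\al_T))\cos(\xi\cdot G(\al_T,\al_{T+T'}))\big]\\
&=E\Big[\frac{\phi(\bar v)}{1+\xi^\top(I-\bar v)\xi/2}\Big].
\end{align*}
The Fej\'er kernel $h\int_{-1/h}^{1/h}(1-h|z|)e^{\ii zy}dz$ is nonnegative,
and it is at least $1/2$ for $|y|\leq h$. Using it in each coordinate, we
bound the sum in (\ref{ball}) by
\[
(2h)^m\int_{|\xi|\leq\sqrt m/h}E\big[\phi(v)|\chi_{\al_0}(\xi)|^2\big]\,d\xi .
\]
When $\phi(\bar v)>0$, the matrix $I-\bar v$ is nonnegative and has $r$
eigenvalues that are at least $\delta/2$. After a rotation, the upper limit
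of the last display is therefore at most
\[
(2h)^m\Big(\frac{2\sqrt m}h\Big)^{m-r}
\int_{z\in\bR^r,\ |z|\leq\sqrt m/h}\frac{dz}{1+\delta|z|^2/4}.
\]
Since $r\leq2$, this proves (\ref{ball}).

Now split the event in the lemma into three parts. The part with $s=0$ has
probability at most $1/b$. Given $s>0$, the triple
$(\al_0,\al_s,\al_{s+\eta_b})$ has law $\nu_iU_1(i,j)U_b(j,l)$. So the part
with $s>0$ and the triple in ${\cal B}$ has probability at most $b^\theta$
times the sum in (\ref{ball}). On the remaining part, $s>0$ and
$|G(\al_0,\al_{s+\eta_b})-G(\al_0,\al_s)|>h$. We have
$E|G_b(\al_s,\al_{s+\eta_b})|^2\leq E|X_{\eta_b}|^2\to m/b$. Hence, by
(\ref{cocycle}), this part has probability at most $4m/(bh^2)+o(1)$. We can
thus take
\[
c(b)=\frac1b+C_0b^\theta h^r\log\frac2h+\frac{4m}{bh^2},\qquad h=b^{-a},
\]
with a fixed $a\in(\theta/r,1/2)$. \epf

\subsection*{All scales}

\begin{thm}\label{main}
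Assume {\rm (A1)} and fix $t>0$. Then
\begin{align}
R_\e(t)&\leq m\,\pi_\e(\gamma)+o(1)&&\mbox{for every }\gamma\in(0,1/2),
\label{ineq1}\\
R_\e(t)&\leq 1+(m-1)\,\pi_\e(\gamma)+o(1)&&\mbox{for every }\gamma\in(0,1).
\label{ineq2}
\end{align}
\end{thm}

\pf For $m=1$, (\ref{ineq2}) is immediate from (A1). So let $r\in\{1,2\}$,
$r\leq m$, $\gamma<r/2$, and $m'=m-r+1$. We must show that
$R_\e(t)\leq r-1+m'\pi_\e(\gamma)+o(1)$.

Fix $\theta\in(\gamma,r/2)$. Take $\delta>0$ so small that
$(1-\delta)\theta-\delta>\gamma$. Then take $b$ so large that
$c(b)<\delta^2$ and $1/\log b<\delta^2$. Put $q_k=b^k\log(1/\e)$, and let
$N$ be the largest integer with $\e q_N\leq1/\log(1/\e)$. Note that
$N\log b\sim\log(1/\e)$.

Let $s_0=0$, and let the increments $s_{k+1}-s_k\sim\Lambda(q_k,q_{k+1})$ and
the time $\eta_{q_N}$ be independent. Put
\[
\zeta_k=\al_{s_k},\qquad\zeta=\al_{s_N+\eta_{q_N}},\qquad
v_k=w_{q_k}(\zeta_k),\qquad 0\leq k\leq N.
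\]
Then $\zeta$ has law $\nu$, and its law given $\zeta_0,\ldots,\zeta_k$ is
$U_{q_k}(\zeta_k,\cdot)$. By Lemma~\ref{mono}, $v_k$ is a nonnegative matrix
supermartingale.

\medskip\noindent{\it Step 1: a variance deficit on all scales.}
Since $q_0\to\infty$, Lemma~\ref{top} gives $E\tr v_0\leq m-R_\e(t)+o(1)$. Let
$A$ be the event that $\tr v_k\leq(1-\delta)m'$ for all $k\leq N$. By the
maximal inequality,
\begin{equation}\label{PA}
P(A)\geq1-\frac{m-R_\e(t)}{(1-\delta)m'}-o(1).
\end{equation}
As $m'\lambda_r(v_k)\leq\tr v_k$, on $A$ we have $\lambda_r(v_k)\leq1-\delta$
for every $k$.

\medskip\noindent{\it Step 2: most scales are flat.}
For $a\in\{0,1\}^m$, the process $Z^a_k=\exp(-a^\top v_ka)$ is a submartingale
with values in $[0,1]$. Hence
$E(Z^a_{k+1}-Z^a_k)^2\leq E(Z^a_{k+1})^2-E(Z^a_k)^2$. The nonnegative numbers
\[
e_k=E\tr(v_k-v_{k+1})+\sum_aE(Z^a_{k+1}-Z^a_k)^2,\qquad 0\leq k<N,
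\]
therefore have sum at most $m+2^m+o(1)$. Let $\ell=\lfloor N^{1/3}\rfloor$.
Call $k$ {\it good} if $k+\ell\leq N$ and $e_j\leq1/\ell$ for
$k\leq j<k+\ell$. All but $O(\ell^2)=o(N)$ indices are good.

Choose any good $k=k_\e$, and consider the chain $\al_{\cdot/q_k}$ with the
functional $\sqrt{q_k}X_{\cdot/q_k}$. This rescaling turns $w_{qq_k}$ and
$U_{qq_k}$ into $w_q$ and $U_q$. Condition (F1) follows from (A1) and
Lemma~\ref{moment} in the Appendix. For fixed $j$, we have
$E\tr(v_k-v_{k+j})\to0$ and $E(Z^a_{k+j}-Z^a_k)^2\to0$. The matrices $v_k$ and
$v_{k+j}$ are tight, and a symmetric matrix is determined by its quadratic
form on $\{0,1\}^m$. So $v_{k+j}-v_k\to0$ in probability, and (F2) holds. The
rescaled chains are thus flat along any sequence $\e\to0$.

\medskip\noindent{\it Step 3: adding up the information.}
Define
\[
J_{-1}=\log\frac{U_{q_0}(\zeta_0,\zeta)}{\nu_\zeta},\qquad
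J_k=\log\frac{U_{q_{k+1}}(\zeta_{k+1},\zeta)}{U_{q_k}(\zeta_k,\zeta)},
\quad 0\leq k<N .
\]
The sum telescopes and $U_{q_N}\leq1$, so
\begin{equation}\label{tele}
\sum_{k=-1}^{N-1}J_k\leq\log(1/\nu_\zeta).
\end{equation}
The numerator in $J_k$ is the conditional probability of the value of $\zeta$
given $\zeta_0,\ldots,\zeta_{k+1}$. Hence $Ee^{-J_k}=1$, and so
$EJ_k^-\leq1$. By Markov's inequality, for small $\e$,
\begin{equation}\label{neg}
P\Big(\sum_{k=-1}^{N-1}J_k^->\delta N\log b\Big)\leq\delta .
\end{equation}
Let $A_k=\{\lambda_r(v_k)\leq1-\delta,\ J_k\leq\theta\log b\}$. Apply Step 2
and Lemma~\ref{one} to the good index that maximizes $P(A_k)$. This gives
$N^{-1}\sum_{k=0}^{N-1}P(A_k)\leq c(b)+o(1)$. Thus, for small $\e$,
\begin{equation}\label{few}
P(\mbox{more than $\delta N$ of the events $A_k$ occur})\leq\delta .
\end{equation}
On $A$, and outside the events in (\ref{neg}) and (\ref{few}), inequality
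(\ref{tele}) yields
\[
\log(1/\nu_\zeta)\geq\big((1-\delta)\theta-\delta\big)N\log b
\geq\gamma\log(1/\e)
\]
for small $\e$. Since $\zeta$ has law $\nu$, we conclude that
$\pi_\e(\gamma)\geq P(A)-2\delta$. Combine this with (\ref{PA}) and let
$\delta\to0$. \epf

\begin{cor}\label{entropy}
Assume {\rm (A1)} with $m=1$, and let $H(\nu)=\sum_i\nu_i\log(1/\nu_i)$. Then,
for each $t>0$,
\[
R_\e(t)\leq\frac{2H(\nu)}{\log(1/\e)}+o(1).
\]
\end{cor}

\pf We have $H(\nu)\geq\gamma\log(1/\e)\,\pi_\e(\gamma)$ and
$\pi_\e(\gamma)\leq1$. For $\gamma<1/2$ these give
$\pi_\e(\gamma)\leq2H(\nu)/\log(1/\e)+1-2\gamma$. Use (\ref{ineq1}) and let
$\gamma\uparrow1/2$. \epf

\section{Limit Theorems and Examples}

We begin with two theorems on the selling value, one for each side of the
critical exponent.

\begin{thm}\label{stable}
Let $m=1$ and assume {\rm (A1)} and {\rm (A2)}. Suppose that one of the
following holds:
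\begin{itemize}
\item[{\rm (a)}] $n_\e\leq\e^{-\gamma}$ for some $\gamma\in(0,1/2)$ and all
small $\e$;
\item[{\rm (b)}] $\pi_\e(\gamma)\to0$ for some $\gamma\in(0,1/2)$;
\item[{\rm (c)}] the chains are reversible.
\end{itemize}
Then, for every $x>0$,
\[
\sum_i\nu_i\,|V^\e(x,i)-V^0(x)|\to0 .
\]
Moreover, the expected reward of $\tau^0=\inf\{t:S_t\geq x^0\}$ under $P$
tends to $V^0(x)$.
\end{thm}

\pf We first check that $R_\e(t)\to0$ for every $t$. Since
$\pi_\e(\gamma')\leq n_\e\e^{\gamma'}$, condition (a) implies (b) with any
$\gamma'\in(\gamma,1/2)$. Under (b), use Theorem~\ref{main}. Under (c) we use
a standard identity. Given $\al_t$, the variables $X_t$ and $X_{2t}-X_t$ are
independent and have the same law. Therefore
\[
tR_\e(t)=E[X_t(X_{2t}-X_t)]=\tfrac12EX_{2t}^2-EX_t^2\to0 .
\]

Fix $T$. For each $\e$, let $\tau\leq T$ be a stopping time and let
$B\in\{0,1\}$ be a function of $\al_0$. Pass to a subsequence along which
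$(X,\tau,B)\Rightarrow(W,\bar\tau,\bar B)$. For bounded continuous $\Psi$, the
Markov property gives
\[
\big|E[\Psi(X_{\cdot\wedge s},\tau\wedge s,B)(X_{s+t}-X_s)]\big|
\leq\|\Psi\|_\infty\sqrt{tR_\e(t)}\to0 .
\]
The increments are bounded in $L^2$, so we may pass to the limit. Thus $W$ is
a martingale in the filtration generated by
$(W_{\cdot\wedge s},\bar\tau\wedge s,\bar B)$. By continuity it is also a
martingale in the right-continuous version, for which $\bar\tau$ is a stopping
time. By L\'evy's theorem, $W$ is a Brownian motion in this filtration. In
particular, $W$ is independent of $\bar B$, and
\[
E[\bar Be^{-\rho\bar\tau}(S^0_{\bar\tau}-K)^+]\leq V^0(x)\,E\bar B .
\]
By (A2), the rewards are uniformly integrable. Also by (A2), replacing an
arbitrary stopping time by its minimum with $T$ lowers the expected positive
part of the reward by at most $Ce^{-(\rho-\rho')T}$. Taking $\tau$ nearly
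optimal from every initial state and letting $T\to\infty$, we obtain
\[
\limsup E\big[B(V^\e(x,\al_0)-V^0(x))\big]\leq0 .
\]

The reward of $\tau^0$ is $(\max\{x,x^0\}-K)e^{-\rho\tau^0}$. This is a
bounded functional of $X$, continuous at almost every Brownian path. Since
$W$ is independent of $\bar B$,
\[
E\big[B\big((\max\{x,x^0\}-K)e^{-\rho\tau^0}-V^0(x)\big)\big]\to0 .
\]
With $B=1$ this is the last assertion of the theorem. It also shows that
$E[B(V^\e(x,\al_0)-V^0(x))]\to0$ for every choice of $B$. Take for $B$ the
indicator of $\{V^\e(x,\al_0)>V^0(x)\}$, and then that of its complement.
\epf

\begin{thm}\label{prophet}
Let $m=1$, $\vartheta\in[0,1]$, and $\omega_\e\to\infty$. There are chains with
$n_\e\leq\omega_\e\,\e^{-1/2}$ for small $\e$ such that $X$ has, under $P$,
exactly the law of the two-state model {\rm (\ref{two})}, and
\[
\sum_i\nu_iV^\e(x,i)\to(1-\vartheta)V^0(x)+\vartheta V^*(x)
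\qquad\mbox{for every }x>0 .
\]
These chains satisfy {\rm (A1)} and {\rm (A2)}. For every $t>0$ and
$\gamma\in(0,1/2)$, the quantities $R_\e(t)$, $\pi_\e(\gamma)$ and
$2H(\nu)/\log(1/\e)$ all tend to $\vartheta$.
\end{thm}

In particular, for one stock, (\ref{ineq1}) and Corollary~\ref{entropy} are
sharp at every value of $R^2$.

\medskip
\pf We may assume $\omega_\e\leq\log(1/\e)$. Conditions (A1) and (A2) depend
only on the law of $X$, so they will follow from Lemma~\ref{twostate}. For
$\vartheta=0$, take the two-state model and apply Theorem~\ref{stable}.

Let $\vartheta=1$. We build a device that records the recent past, and then
reverse time. Let $L=L_\e$ be integers tending to infinity, and put
$a=\sqrt\e/L$. Take a stationary version $(\kappa_t)_{t\in\bR}$ of the
two-state chain. Independently, take two independent Poisson processes $\Pi$
and $\Pi'$ on $\bR$, with rates $L/\e$ and $L$. The device has a counter
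$c\in a\bZ\cap[-1,1]$ and a register $y=(y_1,\ldots,y_{L^2})$ with entries in
$L^{-2}\bZ\cap[-1,1]$. It scans the time axis {\it from right to left}.
\begin{itemize}
\item At a point $t$ of $\Pi$, it adds $a\kappa_t$ to $c$, unless the result
would leave $[-1,1]$.
\item At a point of $\Pi'$, it replaces $y$ by
$(L^{-2}\lfloor L^2c\rfloor,y_1,\ldots,y_{L^2-1})$ and resets $c$ to $0$.
\end{itemize}
Let $\al_t$ consist of $\kappa_t$ and the content of the device after it has
scanned $(t,\infty)$. This is well defined, because the content depends only
on the data up to the $(L^2+1)$st point of $\Pi'$ after $t$.

The process $\al$ is stationary and ergodic, being a factor of the mixing
system $(\kappa,\Pi,\Pi')$. It is a time-homogeneous Markov chain in reversed
time, and hence also in forward time. By ergodicity it is irreducible on the
states of positive probability. Put $g(\al_t)=\e^{-1/2}\kappa_t$, so that $X$
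is given by (\ref{two}). The number of states is at most
\[
2\,(2L\e^{-1/2}+1)(2L^2+1)^{L^2},
\]
which is at most $\omega_\e\e^{-1/2}$ if $L$ grows slowly enough.

Let $y$ be the register at time $0$, and put $\hat X_t=\sum_{j\leq Lt}y_j$ for
$t\leq L$. This path is a function of $\al_0$. We claim that for each $T$,
\begin{equation}\label{see}
\sup_{t\leq T}|\hat X_t-X_t|\to0\quad\mbox{in probability.}
\end{equation}
Let $Z_t=a\sum_{s\in\Pi\cap(0,t]}\kappa_s$. Then $Z-X$ is a martingale with
second moment $t/L$, so $\sup_{t\leq T+1}|Z_t-X_t|\to0$ in probability. Let
$t_1<t_2<\cdots$ be the positive points of $\Pi'$. Then
$\max_{j\leq LT+1}|t_j-j/L|\to0$ in probability. The processes $X$ are tight
in $C[0,T+1]$. So, with probability tending to one, $Z$ oscillates by less
than $1$ on each $[t_j,t_{j+1}]$ with $j\leq LT$. On this event the counter
refuses no step in these intervals, and
$|y_j-(Z_{t_{j+1}}-Z_{t_j})|\leq L^{-2}$. Consequently
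\[
|\hat X_t-(Z_{t_{\lfloor Lt\rfloor+1}}-Z_{t_1})|\leq T/L,\qquad t\leq T.
\]
Using tightness once more, we get (\ref{see}).

Let $\tau$ maximize $e^{-\rho t}(xe^{\mu t+\sigma\hat X_t}-K)^+$ over
$t\in L^{-1}\bZ\cap[0,T]$. It is a function of $\al_0$, and hence a stopping
time. By (\ref{see}), (A1) and (A2),
\[
Ee^{-\rho\tau}(S_\tau-K)^+\to E\sup_{t\leq T}e^{-\rho t}(S^0_t-K)^+ .
\]
On the other hand, no rule earns more than
$E\sup_te^{-\rho t}(S_t-K)^+$, which tends to $V^*(x)$. Letting $T\to\infty$
gives $\sum_i\nu_iV^\e(x,i)\to V^*(x)$. By (A1), the variables $X_t^2$ are
uniformly integrable as $\e\to0$. Truncating $\hat X_t$ in (\ref{see})
therefore gives $E\,{\rm Var}(X_t\mid\al_0)\to0$, that is, $R_\e(t)\to1$.

Now let $0<\vartheta<1$. Let $\nu^1$ be the stationary law of the chain just
built, and $\nu^0$ that of the two-state chain. Form the disjoint union of the
two chains, and add two kinds of switches.
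\begin{itemize}
\item At rate $(1-\vartheta)\e$, the large chain discards its device and keeps
$\kappa$.
\item At rate $\vartheta\e$, the two-state chain keeps $\kappa$ and draws a
device content from $\nu^1(\cdot\mid\kappa)$.
\end{itemize}
The new chain is irreducible and has two more states. Its stationary law is
$\vartheta\nu^1+(1-\vartheta)\nu^0$. Given the switching times and the past,
each visit to the large chain starts from $\nu^1(\cdot\mid\kappa)$. Hence
$\kappa$ still has the law of the two-state chain.

The probability of a switch before time $T$ is at most $\e T$. Until the
first switch, the new chain and any stopping rule for it can be identified
with those for one of the two parts. By (A1) and (A2), the averaged value and
$R_\e(t)$ are therefore, up to $o(1)$, the corresponding mixtures. Finally,
\[
\limsup\pi_\e(\gamma)\leq\vartheta\quad\mbox{and}\quad
H(\nu)\leq\vartheta\log n_\e+2\log2
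\]
for every $\vartheta\in[0,1]$. The matching lower bounds follow from
Theorem~\ref{main} and Corollary~\ref{entropy}. \epf

\begin{rem}{\rm
In Theorem~\ref{prophet}, many states share one return rate. Add to the values
of $g$ numbers of size at most $\e$, so that they become distinct. This changes
$X_t$ by at most $\e t$. It preserves (A1), (A2), and all the limits in the
theorem. The state can then be read off the slope of the price, as in
\cite{Zhang}, and the seller needs no information other than the price.
}\end{rem}

\begin{rem}{\rm
The threshold can also be stated in terms of the approximation error. Suppose
that $X$ can be coupled with $W$ so that
$\|\sup_{t\leq T}|X_t-W_t|\|_2=O(d)$ for each $T$, where $d\to0$. Then (A1)
holds with $\e=d^2$. So, under (A2), the values converge whenever
$n\leq d^{-\gamma}$ with $\gamma<1$. This fails for every $\gamma>1$. Indeed,
Bashtova and Shashkin \cite[Theorem 1]{BashtovaS} consider a centered process
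with i.i.d.\ cycles whose lengths and oscillations have exponential moments.
They couple it with a Brownian motion so that, for $u\geq1$, the uniform error
on $[0,u]$ exceeds $c_1\log u+z$ with probability at most $c_2e^{-c_3z}$.
After scaling, this gives $d=\sqrt\e\log(1/\e)$ for (\ref{two}), and hence for
the chains of Theorem~\ref{prophet}.
}\end{rem}

One recording device per stock would forecast $m$ stocks with about
$\e^{-m/2}$ states. For $m\geq3$ it is cheaper to store one long typical path.

\begin{thm}\label{many}
For every $m$ and every $\omega_\e\to\infty$, there are chains with
$n_\e\leq\omega_\e/\e$ for small $\e$ that satisfy {\rm (A1)} and have
$R_\e(t)\to m$ for every $t>0$.
\end{thm}

\pf Take integers $L\to\infty$ with $2L^2\leq\omega_\e$, and let
$J=\lceil L/\e\rceil$. Let $(z_j)_{j\in\bZ/J\bZ}$ be the cyclic word in
$\{-1,1\}^m$ given by Lemma~\ref{word} in the Appendix. Let $\al$ move on
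$L^{-1}\bZ/J\bZ$ by steps $+1/L$ at rate $L/\e$, and put
$g(i)=\e^{-1/2}z_{\lfloor i\rfloor}$. There are $LJ\leq\omega_\e/\e$ states,
and $\nu$ is uniform.

Let $\Xi_t$ be the number of jumps in $[0,t]$, and put
$Y_u=\int_0^uz_{\lfloor\al_0\rfloor+\lfloor y\rfloor}\,dy$. The process $Y$ is
a function of $\al_0$ and is independent of $\Xi$. Let $Z_t$ be the sum of
$(\e/L)g(\al_{s-})$ over the jump times $s\leq t$. Then $Z-X$ is a martingale,
and
\begin{equation}\label{ZX}
E|Z_t-X_t|^2=mt/L,\qquad |Z_t-\sqrt\e\,Y_{\Xi_t/L}|\leq2\sqrt{m\e}.
\end{equation}
Let $q\geq1$ with $\e q\to0$, and put $\ell=1/(\e q)$. Then $\ell\to\infty$
and $\ell\leq J/L$. By (\ref{ZX}) and Doob's inequality,
\[
\sqrt q\,X_{t/q}-\ell^{-1/2}Y_{\ell\Theta_t}\to0,\qquad\mbox{where }
\Theta_t=\Xi_{t/q}/(L\ell),
\]
locally uniformly in $t$, in $L^2$. As $\Xi_{\cdot/q}$ is a Poisson process of
rate $L\ell$, we have $\Theta_t\to t$ locally uniformly in probability, with
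bounded fourth moments. Lemma~\ref{word} now shows that
$\ell^{-1/2}Y_{\ell\Theta_\cdot}\Rightarrow W$, with bounded fourth moments at
each time. This proves (A1). Taking $q=1$, we also get
$X_t-\sqrt\e\,Y_{t/\e}\to0$ in $L^2$. Hence $R_\e(t)\to m$. \epf

\begin{cor}\label{stairs}
Let $m\geq2$ and $t>0$. Among all families that satisfy {\rm (A1)} and have
$n_\e\leq\e^{-\gamma}$ for small $\e$,
\[
\max\ \limsup_{\e\to0}R_\e(t)=
\left\{\begin{array}{ll}
0&\mbox{ if }0<\gamma<1/2,\\
1&\mbox{ if }1/2<\gamma<1,\\
m&\mbox{ if }\gamma>1.
\end{array}\right.
\]
\end{cor}

\pf The upper bounds follow from (A1), Theorem~\ref{main}, and
$\pi_\e(\gamma')\leq\e^{\gamma'-\gamma}$. The value $0$ is attained by $m$
independent two-state models. The value $1$ is attained on replacing one of
them by the chain of Theorem~\ref{prophet} with $\vartheta=1$. The value $m$
is attained in Theorem~\ref{many}. \epf

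\subsubsection*{Example 1 (Size of the premium).}

Take $\mu=0.2$ and $\sigma=0.3$, as in \cite[Example 1]{Zhang}, with
$\rho=0.29$ and $K=0.01$. Then $\beta_0\approx1.152$ and $x^0\approx0.076$. A
GBM started at $x=1$ is sold at once, and $V^0(1)=0.99$. The variable
$\sup_t((\mu-\rho)t+\sigma W_t)$ is exponential with rate
$2(\rho-\mu)/\sigma^2=2$. Therefore
\[
V^*(1)\geq E\sup_te^{-\rho t}S^0_t-K=1.99 .
\]
So Markov chain assets with the same Brownian limit can differ in limiting
value by a factor of more than two.

\subsubsection*{Example 2 (Factor models).}

Let the return rate be any function of $k=k_\e$ binary factors that jointly
form an irreducible Markov chain, and assume (A1) and (A2). If the factors are
independent two-state chains, then the joint chain is reversible. By
Theorem~\ref{stable}(c) there is no premium in the limit, whatever the number
and the speeds of the factors. If the factors interact in an arbitrary way,
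Theorem~\ref{stable}(a) gives the same conclusion as long as
$k\leq\gamma\log_2(1/\e)$ for some $\gamma<1/2$.

\section{Conclusion}

Under (A1) and (A2), the GBM selling rule is asymptotically optimal for every
reversible Markov chain asset, and for every asset with at most
$\e^{-\gamma}$ states, $\gamma<1/2$. A nonreversible chain with slightly more
than $\e^{-1/2}$ states can give the seller the benefit of perfect foresight.

Our results determine the critical exponents but not the behavior at them. In
particular, we do not know whether $n_\e=o(\e^{-1/2})$ suffices in
Theorem~\ref{stable}. For several stocks we have treated forecasts only. The
largest limiting value of a portfolio, when the exponent lies between $1/2$
and $1$, remains to be found.

\section{Appendix}

\begin{lem}\label{twostate}
The two-state model {\rm (\ref{two})} satisfies {\rm (A1)} and {\rm (A2)}.
\end{lem}

\pf The process $\sqrt qX_{\cdot/q}$ is the two-state model with parameter
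$\e q$. So (A1) follows from the weak convergence of that model to $W$
\cite[Example 1]{Zhang} and from $EX_t^2=t-\e(1-e^{-2t/\e})/2$.

For (A2), choose $p'>p>1$ and $\rho'<\rho$ with
$\mu+p'\sigma^2/2\leq\rho'$. Put $a=p'\sigma$ and
\[
\psi=\frac{\sqrt{1+a^2\e}-1}\e\leq\frac{a^2}2,\qquad
h(-1)=1,\qquad h(1)=\sqrt{1+a^2\e}+a\sqrt\e .
\]
Then $Qh+agh=\psi h$, so $h(\kappa_t)e^{aX_t-\psi t}$ is a martingale. It
dominates $(e^{-\rho't}S_t/x)^{p'}$. The maximal inequality gives
$P(\sup_te^{-\rho't}S_t>xy)\leq(1+2a)y^{-p'}$, and (A2) follows. \epf

\begin{lem}\label{moment}
Under {\rm (A1)} there is a constant $C$ such that
$qE|X_{t/q}|^2\leq C(1+t)^2$ for all small $\e$, all $t\geq0$, and
$1\leq q\leq1/\e$.
\end{lem}

\pf There is an $L$ such that $E|X_t|^2\leq2mt$ whenever $L\e\leq t\leq1$.
Otherwise we could find pairs $(\e,t)$ violating this bound with $\e/t\to0$,
and $q=1/t$ would contradict (A1). Let $2L\e\leq1$. For $t<L\e$, write
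$X_t=X_{t+L\e}-(X_{t+L\e}-X_t)$. For $t>1$, cut $[0,t]$ into $\lceil t\rceil$
equal pieces. Stationarity and the triangle inequality then give
$E|X_t|^2\leq C(\e+t+t^2)$ for all $t$, which implies the claim. \epf

\begin{lem}\label{clt}
Along a flat sequence, write $G^*=G(\al_0,\al_\eta)$. For $\xi\in\bR^m$ and
bounded Lipschitz $\phi$,
\[
E\Big[\phi(v,\eta,G^*)\Big(e^{\ii\xi\cdot(X_\eta-G^*)}
-e^{-\eta\,\xi^\top v\xi/2}\Big)\Big]\to0 .
\]
\end{lem}

\pf Let $q$ be a power of $b$. Use the construction preceding (\ref{D}) with
the rates $(1,q)$, so that $\eta=T_\cN$ and $E\cN=q$. Write $Y\approx Y'$ if
$E\min\{|Y-Y'|,1\}$ tends to zero when we first take the upper limit along the
sequence and then let $q\to\infty$. For instance, $\eta\approx\cN/q$, because
$E(\eta-\cN/q)^2=1/q$.

Let $\Delta_j=\xi\cdot(X_{T_j}-X_{T_{j-1}})$, and let $\Delta_j'$ be the point
of $[-q^{-1/3},q^{-1/3}]$ nearest to $\Delta_j$. By (F1), $\Delta_1$ converges
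to $\xi\cdot W_{T_1}$ in law and in second moment. The limit has fourth moment
$6|\xi|^4/q^2$. Hence
\begin{equation}\label{trunc}
\lim qE\Delta_1^2=|\xi|^2,\qquad
\lim qE(\Delta_1-\Delta_1')^2\leq6|\xi|^4q^{-1/3}.
\end{equation}
Put $Z_j=\Delta_j'-E[\Delta_j'\mid\cG]$ and $\Gamma_j=E[Z_j^2\mid\cG]$. The
$\Delta_j$ are independent given $\cG$, and $\Gamma_j$ is a function of
$(\al_{T_{j-1}},\al_{T_j})$. From $E|D|^2\to0$ and (\ref{trunc}) we get
\begin{equation}\label{sumZ}
\xi\cdot(X_\eta-G^*)\approx\sum_{j\leq\cN}Z_j .
\end{equation}

Next we identify the conditional variance. The terms
$\Gamma_j-E[\Gamma_j\mid\al_{T_{j-1}}]$ are martingale differences independent
of $\cN$. Since $\Gamma_j\leq q^{-2/3}$, their sum over $j\leq\cN$ has second
moment at most $qE\Gamma_1^2\leq q^{-2/3}\,qE\Delta_1^2$. Also,
\[
qE\big|\Gamma_1-{\rm Var}(\Delta_1\mid\cG)\big|
\leq2q\|\Delta_1\|_2\|\Delta_1-\Delta_1'\|_2 ,
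\]
and $E[{\rm Var}(\Delta_j\mid\cG)\mid\al_{T_{j-1}}]
=\xi^\top w_q(\al_{T_{j-1}})\xi/q$. By (\ref{trunc}) and then (\ref{const}),
\begin{equation}\label{sumG}
\sum_{j\leq\cN}\Gamma_j\approx\frac1q\sum_{j\leq\cN}\xi^\top w_q(\al_{T_{j-1}})\xi
\approx\frac\cN q\,\xi^\top v\xi\approx\eta\,\xi^\top v\xi .
\end{equation}
In the middle step $q$ is fixed, so $\cN$ has a fixed law and (\ref{const})
applies term by term.

As $|Z_j|\leq2q^{-1/3}$, Taylor's formula gives
$|E[e^{\ii Z_j}\mid\cG]-e^{-\Gamma_j/2}|\leq q^{-1/3}\Gamma_j$. By conditional
independence,
\[
\Big|E\big[e^{\ii\sum_{j\leq\cN}Z_j}\mid\cG\big]
-e^{-\frac12\sum_{j\leq\cN}\Gamma_j}\Big|
\leq q^{-1/3}\sum_{j\leq\cN}\Gamma_j\approx0 .
\]
Multiply the difference on the left by the $\cG$-measurable variable
$\phi(v,\cN/q,G^*)$, take expectations, and use (\ref{sumZ}) and (\ref{sumG}).
The expectation in the lemma does not depend on $q$, so it tends to zero. \epf

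\begin{lem}\label{word}
For all integers $J\geq L\geq1$ one can choose a word
$(z_j)_{j\in\bZ/J\bZ}$ with letters in $\{-1,1\}^m$ so that the following
holds. Let $j_0$ be uniform on $\bZ/J\bZ$, and put
$Y_u=\int_0^uz_{j_0+\lfloor y\rfloor}\,dy$. If $L\to\infty$, $\ell\to\infty$
and $\ell\leq J/L$, then $\ell^{-1/2}Y_{\ell\,\cdot}\Rightarrow W$. Moreover,
$\|Y_{\ell u}\|_4\leq C\sqrt\ell\,(1+u)$ for $u\geq0$ and $1\leq\ell\leq J/L$,
where $C$ depends only on $m$.
\end{lem}

\pf Let $F_0(y)=|y(1)|^4$. Let $F_1,F_2,\ldots$ be a convergence-determining
sequence of continuous functionals on $C([0,\infty),\bR^m)$, with
$|F_l|\leq1$ and with $F_l$ depending only on the path on $[0,l]$.

Draw the letters independently and uniformly. For $0\leq l\leq L$ and
$1\leq2^k\leq J/L$, let $A_{l,k}$ be the average of
$F_l(2^{-k/2}Y_{2^k\cdot})$ over the $J$ values of $j_0$. No term of this
average uses a letter twice, so each has the same law as for a simple random
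walk. Each term has variance bounded by a constant, and is independent of all
but $2(l+1)2^k$ of the terms. Hence
${\rm Var}\,A_{l,k}\leq C(l+1)2^k/J$. Summing over $k$ and $l$, we see that
some word satisfies
\[
\sum_{l,k}2^{-l}(A_{l,k}-EA_{l,k})^2\leq C/L .
\]
Fix such a word. Donsker's theorem gives the weak convergence when $\ell$ is a
power of $2$. In general, write $\ell=c2^k$ with $1\leq c<2$, and pass to
subsequences along which $c$ converges. The terms with $l=0$ give
$\|Y_{2^k}\|_4\leq C2^{k/2}$. The increments of $Y$ at integer times are
stationary, so binary expansion gives $\|Y_j\|_4\leq C\sqrt j$ for integers
$j\leq J/L$. The last assertion follows from the triangle inequality. \epf

\end{document}
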